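\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\ub}{\bar u}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Sharp Asymptotic Limits of Low-Thrust Stationkeeping\\
Under Repeated Missed Thrust Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spacecraft on an unstable orbit can survive some sequences of thruster outages and not others. This paper locates the boundary for the nonlinear dynamics in a thin tube around a periodic orbit of a mechanical system, such as the restricted three-body problem, with bounded continuous thrust. The results are asymptotic for small disturbances and assume that the decaying primer vectors of the orbit have no zeros. For one unstable direction, small thrust, accurate navigation, execution errors of up to 25\%, and outage histories with a positive duty cycle over long windows, one quantity decides survival. The duty cycle weighted by the primer magnitude must stay above the ratio of disturbance to effective thrust. This threshold is sharp to a factor $1+o(1)$: one memoryless feedback law attains it for all such histories, and advance knowledge of every outage cannot improve it. With several unstable directions, semisimple dominant multipliers, and smaller execution errors, the threshold is found up to a constant factor. For renewal outages satisfying mild tail conditions, a scalar allocation problem then governs the logarithm of the best mean lifetime. For Weibull recovery times of shape $\beta$, this logarithm grows as $\theta^{\beta}$ if $\beta\le1$ and as $\theta^{2-1/\beta}$ if $\beta>1$, with explicit constants, where $\theta$ is the time a disturbance takes to grow to order one. In the second regime the risk is set by chains of unboundedly many outages, and a single-outage margin gives the wrong growth law.
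\end{abstract}

\section{Introduction}

Most libration point orbits are unstable, and a spacecraft remains near one only while it can keep correcting its motion. A missed thrust event (MTE) suspends these corrections, and small disturbances then grow exponentially. After recovery, a bounded thruster needs time to undo that growth, and the next outage may begin before it has finished. A mission designer therefore faces two questions. Which sequences of outages can be survived at all? When outages are random, how long can the best controller be expected to last?

Stationkeeping by cancellation of the unstable Floquet mode is classical~\cite{wiesel,simo,farres}. Missed thrust has been studied mainly for transfers, through margin analysis~\cite{laipert}, expected thrust fractions~\cite{rubinsztejn}, reachability~\cite{natherson}, and joint optimization of nominal and recovery trajectories~\cite{venigalla,sinha}. The last approach commonly allows one outage per realization, while a recent scenario-based method treats several~\cite{scenario}. Contingency-aware control has also been developed for halo orbits~\cite{vega}. These methods produce or assess designs numerically.

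The starting point of this paper is the work of Shrivastava and Oguri~\cite{source}. They model repeated MTEs by a Markov chain, treat execution and linearization errors as multiplicative noise, and synthesize stationkeeping gains from linear matrix inequalities. Their probability-one safety guarantee rests on an invariance condition for every mode transition. As they remark, this condition cannot always be met during a continuing outage, so they relax it in their examples. Their simulations suggest that recovery time matters more than failure frequency. They use exponential outage laws, and note that flight data are also well fitted by Weibull laws~\cite{imken}. This leaves open what guarantee is actually attainable, and how it depends on the outage law.

Several ideas from control theory bear on these questions. Without outages, the states recoverable with bounded input are described by an integral of the adjoint solution~\cite{hulin}, which here is Lawden's primer vector~\cite{lawden}. Our criterion is a version of that integral with the outages removed from the domain of integration. Stability under denial of service is known under sufficient conditions on outage frequency and duration~\cite{depersis}. Chitour and Sigalotti~\cite{chitour} stabilize single-input time-invariant systems without exponential instability under any persistently exciting actuation. We borrow their low-gain rescaling for the neutral modes; see~\cite{srikant} for a different design with several inputs. Power laws governed by the ratio of a reliability exponent to an instability rate are familiar from networked control~\cite{sahai}. The random variable that appears in our lifetime analysis is a perpetuity, whose thin tails have been studied in other settings~\cite{goldie,burdzy}. We are not aware of an earlier threshold that is sharp for each outage history, or of the resulting lifetime law.

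This paper makes three contributions, all for small disturbances, thin tubes, and orbits satisfying Assumption~\ref{as:orbit}. First, for one unstable direction, it gives necessary and sufficient conditions for survival that agree to a factor $1+o(1)$ (Theorem~\ref{thm:sharp}). They hold in the low-thrust regime~\eqref{eq:regime}, for histories with a positive duty cycle over long windows. With several unstable directions the conditions agree to a constant factor (Theorem~\ref{thm:general}). Second, it constructs one feedback law that attains the threshold without observing the outages. The main obstacle is the neutral modes: they drift, every recovery disturbs them, and correcting them feeds errors back into the unstable mode. We use the symplectic structure to show that they cost nothing to leading order. Third, it determines the logarithmic asymptotics of the optimal lifetime under renewal outages (Theorem~\ref{thm:life} and Corollary~\ref{cor:weibull}). For Markov outages the lifetime is found up to an explicit constant, which is exact at a collinear libration point (Corollary~\ref{cor:markov}).

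Section~\ref{sec:problem} states the problem and Section~\ref{sec:model} introduces the coordinates used to solve it. Section~\ref{sec:synthesis} constructs the controller and proves the survival criterion. Section~\ref{sec:life} treats random outages, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $y_+=\max\{y,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the orbit and on parameters declared fixed. Differential inequalities hold almost everywhere.

\section{Problem Statement}\label{sec:problem}

\subsection{Dynamics and Equations of Motion}

Consider a position $q\in\mathbb{R}^n$ driven by an applied acceleration $f$:
\begin{equation}\label{eq:eom}
\ddot q=\Omega\dot q+\nabla\Psi(t,q)+f,\qquad \Omega^\top=-\Omega .
\end{equation}
The matrix $\Omega$ is constant. The baseline $\bar q(t)$ is a periodic solution, or an equilibrium, with $f=0$. The potential $\Psi$ is smooth near the baseline and shares its period. In the circular restricted three-body problem (CR3BP), $n=3$, $\Omega$ is the Coriolis matrix, and $\Psi$ is the effective potential. The deviation $x=(q-\bar q,\dot q-\dot{\bar q})$ satisfies
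\begin{equation}\label{eq:dev}
\dot x=A(t)x+Bf+O(|x|^2),\qquad
A=\begin{bmatrix}0&I\\ \nabla^2\Psi(t,\bar q)&\Omega\end{bmatrix},\quad
B=\begin{bmatrix}0\\ I\end{bmatrix},
\end{equation}
and we take $x(0)=0$.

\subsection{Outage and Error Model}

An \emph{outage history} is a measurable function $a:[0,\infty)\to\{0,1\}$, with $a=0$ during MTEs. The applied acceleration and the measured state are
\begin{equation}\label{eq:force}
f=a(t)\bigl(I+E(t)\bigr)u(t)+w(t),\qquad \hat x=x+\nu(t),
\end{equation}
where
\[
|u|\le\ub,\qquad |E|\le\epsilon,\qquad |w|\le\sigma,\qquad |\nu|\le\sigma_\nu .
\]
Here $u$ is the command, $E$ the execution error, $w$ the disturbance, and $\nu$ the navigation error. Any measurable triple $(E,w,\nu)$ within these bounds is an \emph{error realization}. The pointing and magnitude errors used in~\cite{source} satisfy $|E|<0.08$.

\subsection{Survival Problem}

A \emph{policy} selects $u(t)$ from the measurements and the outage history up to time $t$, and yields a unique trajectory. A \emph{clairvoyant} policy may also use the entire future of $a$. For a tube radius $R$, the guaranteed survival time of a policy $\pi$ is
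\[
\tau(\pi,a)=\sup\{t:\ |x|\le R\text{ on }[0,t]\text{ for every error realization}\}.
\]

\begin{problem}
Determine the histories $a$ for which $\tau(\pi,a)\ge t_f$ can be achieved over a given mission length $t_f\le\infty$. When $a$ is random, determine the optimal lifetime $L=\sup_\pi\EE\,\tau(\pi,a)$.
\end{problem}

All our bounds on $\tau$ are pathwise bounds by measurable quantities, so the expectation may be read as either an inner or an outer expectation.

\section{Modeling Strategy}\label{sec:model}

\subsection{Floquet Coordinates and Primer Vectors}

After doubling the period if necessary, a real periodic linear change of variables splits \eqref{eq:dev} into unstable, neutral, and stable parts:
\begin{equation}\label{eq:floquet}
\begin{aligned}
\dot x_u&=\Lambda x_u+G(t)f+O(|x|^2),\\
\dot x_c&=Jx_c+G_c(t)f+O(|x|^2),\\
\dot x_s&=A_sx_s+G_s(t)f+O(|x|^2).
\end{aligned}
\end{equation}
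The eigenvalues of $\Lambda$, $J$, and $A_s$ have positive, zero, and negative real parts, respectively. Let $d=\dim x_u$, and let $\lambda$ be the largest real part.

A \emph{primer vector} is a function $p=B^\top y$ with $\dot y=-A^\top y$. Direct calculation gives $y=(\Omega p-\dot p,\,p)$ and
\begin{equation}\label{eq:jacobi}
\ddot p=\Omega\dot p+\nabla^2\Psi(t,\bar q)\,p .
\end{equation}
For any two solutions of \eqref{eq:jacobi}, the symplectic product
\begin{equation}\label{eq:wronskian}
p_1^\top\dot p_2-\dot p_1^\top p_2-p_1^\top\Omega p_2
\end{equation}
is constant in time. We call $p$ \emph{decaying} if $(p,\dot p)\to0$ exponentially. The decaying primers are exactly the functions $G(t)^\top e^{-\Lambda^\top t}v$ with $v\in\mathbb{R}^d$.

\begin{assumption}\label{as:orbit}
The orbit has $d\ge1$, its Floquet multipliers of largest modulus are semisimple, and no nonzero decaying primer vanishes at any time. The execution error satisfies $\epsilon\le1/(4\chi)$, with $\chi$ defined in \eqref{eq:chi}.
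\end{assumption}

By semisimplicity, we may choose coordinates in which $\Lambda=\mathrm{blkdiag}(\Lambda_1,\Lambda_2)$, the matrix $\Lambda_1-\lambda I$ is skew-symmetric, and $\Lambda_2+\Lambda_2^\top\prec2\lambda I$. The primer condition says that $G(t)$ always has rank $d$. Let $g_-(t)$ and $g_+(t)$ be its smallest and largest singular values. They are positive, periodic, and Lipschitz. Define
\begin{equation}\label{eq:chi}
\chi=\max_t\frac{g_+(t)}{g_-(t)},\qquad G^\dagger=G^\top(GG^\top)^{-1},\qquad \Pi=I-G^\dagger G .
\end{equation}
Thus $\Pi(t)$ projects onto the thrust directions that do not excite $x_u$.

\begin{remark}
For $d=1$ we have $\chi=1$. The assumption then asks only that $\epsilon\le1/4$ and that the position part of the stable Floquet mode never vanish. In three dimensions, a zero would solve three equations in one unknown. The orbit condition holds at the collinear points of the CR3BP, where $p$ is $e^{-\lambda t}$ times a constant vector. For a halo orbit it can be checked from one period of the state transition matrix. We have not carried out this check for the two orbits of~\cite{source}.
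\end{remark}

\subsection{Linearization Error}

The quadratic terms in \eqref{eq:floquet} may be far larger than $\sigma$, so they cannot be absorbed into $w$. We use the center-stable manifold theorem~\cite{kelley} instead. It provides a $C^2$ function $\varphi(t,x_c,x_s)$, periodic in $t$ and vanishing with its first derivative at the origin, whose graph is locally invariant when $f=0$. Set $\zeta=x_u-\varphi(t,x_c,x_s)$. By invariance, the nonlinear drift of $\zeta$ vanishes when $\zeta=0$. Its derivative in $\zeta$ is $O(|x|)$. Hence
\begin{equation}\label{eq:zeta}
\dot\zeta=\Lambda\zeta+O(|x||\zeta|)+\bigl(G(t)+O(|x|)\bigr)f .
\end{equation}

\subsection{Neutral Modes}

Put $J$ in real Jordan form $J=J_0+N$, where $J_0$ is skew-symmetric, $N$ is nilpotent, and the two commute. Group the coordinates into levels $1,\dots,m$ by their position in the Jordan chains, so that $J_0$ preserves each level and $N$ maps each level onto the next. A typical CR3BP orbit has $m=2$ because of phase drift. If there are no neutral modes, set $m=1$ and omit the corresponding terms below.

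Let $\Gamma$ be the inclusion of the first level. Then $N^\top\Gamma=0$ and $(N,\Gamma)$ is controllable. Define $M(t)$ and $P\succ0$ by
\begin{equation}\label{eq:riccati}
M(t)=\Gamma^\top e^{-J_0t}G_c(t),\qquad PN+N^\top P=P\Gamma\Gamma^\top P-I .
\end{equation}

\subsection{Duty Cycles}

\begin{definition}
A history has \emph{duty cycle $(T,\delta)$} on $[0,t_f]$ if $\int_{\mathcal I}a\ge\delta T$ for every interval $\mathcal I\subseteq[0,t_f]$ of length $T$. Its \emph{discounted duty cycle} $Z$ and, for $d=1$, its \emph{primer-weighted duty cycle} $X$ are
\begin{equation}\label{eq:XZ}
Z(t)=\lambda\int_t^\infty e^{-\lambda(s-t)}a(s)\,ds,\qquad
X(t)=\frac{\int_t^\infty a(s)|p(s)|\,ds}{\int_t^\infty|p(s)|\,ds},
\end{equation}
where $p(s)=e^{-\lambda s}G(s)^\top$ is the decaying primer.
\end{definition}

We compare these quantities with the ratio of disturbance to effective thrust, and use a logarithm of that ratio as the large parameter:
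\begin{equation}\label{eq:rhoY}
\rho=\frac{\sigma}{(1-\epsilon)\ub},\qquad Y=\log\frac{\ub}{\sigma}.
\end{equation}

\section{Controller Synthesis and Survival Criterion}\label{sec:synthesis}

We first show that the neutral modes can be controlled without exciting the unstable ones, wherever the outages fall. The argument is of Sturm type~\cite{arnold}, and it is the step that needs the mechanical form of \eqref{eq:eom}.

\begin{lemma}\label{lem:neutral}
(Authority over the neutral modes) Under Assumption~\ref{as:orbit}, there is $\mu_0>0$ such that the following holds for every $\delta\in(0,1]$. If $\mathcal I$ has length $T\ge1$ and $\int_{\mathcal I}a\ge\delta T$, then for all $v$,
\[
\int_{\mathcal I}a\,|\Pi M^\top v|^2\,dt\ge\mu_0\delta^3T|v|^2 .
\]
\end{lemma}

\begin{proof}
Let $|v|=1$, $p=M^\top v$, and $h=\Pi p$. Since $N^\top\Gamma=0$, we have $p=G_c^\top e^{-J^\top t}\Gamma v$. Thus $p$ is a nonzero primer, and $(p,\dot p)$ is bounded on $\mathbb{R}$.

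We claim that $h$ and $\dot h$ never vanish together. Put $\Phi=G^\top e^{-\Lambda^\top t}$ and write $p=\Phi z+h$ with $z(t)\in\mathbb{R}^d$ smooth. The products \eqref{eq:wronskian} of the columns of $\Phi$ with each other and with $p$ are constant and tend to zero, so they vanish. At a time $t_0$ with $h=\dot h=0$, this gives
\[
0=\Phi^\top\dot p-\dot\Phi^\top p-\Phi^\top\Omega p
=\Phi^\top\Phi\dot z+(\Phi^\top\dot\Phi-\dot\Phi^\top\Phi-\Phi^\top\Omega\Phi)z
=\Phi^\top\Phi\dot z .
\]
Hence $\dot z(t_0)=0$. The solutions $p(t)$ and $\Phi(t)z(t_0)$ of \eqref{eq:jacobi} then have the same value and derivative at $t_0$, so they coincide. A nonzero decaying primer is unbounded as $t\to-\infty$, which is a contradiction.

The pair $(h,\dot h)$ is a continuous function of the orbital phase and of the first-level unit vector $e^{J_0t}\Gamma v$. Compactness therefore gives $|h|+|\dot h|\ge2c_0>0$ and $|\ddot h|\le C$, uniformly in $t$ and $v$. Divide $\mathcal I$ into $O(T)$ intervals on each of which $\dot h$ varies by at most $c_0/2$. If $|h|\le c_0$ somewhere in one of them, the component of $h$ along a fixed unit vector has derivative at least $c_0/2$ throughout it. Consequently, for $r\le c_0$, the set $\{t\in\mathcal I:|h|\le r\}$ has measure at most $C_1rT$, where we may take $C_1\ge1/c_0$. Choosing $r=\delta/(2C_1)$ gives $\int_{\mathcal I}a|h|^2\ge r^2\delta T/2$.
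\end{proof}

We now define the controller. Given $T$ and $\delta$, set
\[
\kappa=T^{-2},\qquad K=\frac1{\mu_0\delta^3},\qquad b=\frac{\sigma}{Y},\qquad
\xi=\mathrm{blkdiag}(I,\kappa I,\dots,\kappa^{m-1}I)\,e^{-J_0t}x_c .
\]
Let $\hat\zeta$ and $\hat\xi$ be computed from $\hat x$, and let $\psi(y)=\min\{1,(y-1)_+\}$. The policy $\pi^\star$ commands $u=u_1+u_2$, where
\begin{equation}\label{eq:law}
u_1=-(1-Y^{-1/3})\,\ub\,\psi\!\left(\frac{|\hat\zeta|}{b}\right)\frac{G^\top\hat\zeta}{|G^\top\hat\zeta|},
\qquad
u_2=-\kappa K\,\Pi M^\top\Gamma^\top P\hat\xi .
\end{equation}
Here $u_1=0$ for $|\hat\zeta|\le b$, and $u_2$ is saturated at magnitude $Y^{-1/3}\ub$. This law is locally Lipschitz in $\hat x$, has no memory, and does not use $a$.

\begin{proposition}\label{prop:suff}
(Sufficiency) Let Assumption~\ref{as:orbit} hold, fix $\delta,\eta\in(0,1)$, and put $g=g_--\epsilon g_+$. Suppose that $Y$ is sufficiently large, $T\ge Y$, $\ub\le T^{-4m-1}$, and $\sigma_\nu\le\sigma/Y^2$. Let $a$ have duty cycle $(T,\delta)$ on $[0,t_f]$ and satisfy
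\begin{equation}\label{eq:margin}
\ub\int_t^\infty e^{-\lambda s}a\,g\,ds\ \ge\ (1+\eta)\,\sigma\int_t^\infty e^{-\lambda s}g_+\,ds,
\qquad 0\le t\le t_f .
\end{equation}
Then $\pi^\star$ keeps $|x|<T^{2m}\ub$ on $[0,t_f]$ for every error realization.
\end{proposition}

\begin{proof}
Below, $o(\cdot)$ refers to $Y\to\infty$ and is uniform in $T$, $\ub$, $t_f$, the history, and the errors. Define
\[
r=T^{2m}\ub,\qquad \gamma=\ub/Y,\qquad \xi_*=\ub/(\kappa\sqrt Y).
\]
The hypotheses give
\begin{equation}\label{eq:scales}
rY=o(1),\qquad \kappa T=o(1),\qquad \max\{r^2,\ r\ub,\ \sigma\}\le\gamma=o(\kappa\xi_*).
\end{equation}
We work on the maximal initial subinterval of $[0,t_f]$ on which $|x|\le r$ and $|\xi|\le\xi_*$. By continuity, it suffices to show that $|x|=o(r)$ and $|\xi|=o(\xi_*)$ there.

On this interval $|u_2|\le C\kappa\xi_*=C\ub/\sqrt Y$, so $u_2$ is not saturated. Also $|\hat\zeta-\zeta|\le Cb/Y$, so $\zeta$ and $\hat\zeta$ make an angle $o(1)$ whenever $u_1\ne0$. Since $Gu_2=0$, Eq.~\eqref{eq:zeta} gives, with $\lambda'=\lambda+Cr$,
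\begin{equation}\label{eq:radial}
\frac{d|\zeta|}{dt}\le\lambda'|\zeta|+(g_++o(1))\sigma-(g-o(1))\,a|u_1|+(\epsilon g_++o(1))\,a|u_2| .
\end{equation}
This also holds almost everywhere on $\{\zeta=0\}$, where the left side and $u_1$ vanish.

\emph{Unstable mode.} Call a maximal interval on which $|\zeta|>3b$ an excursion, and let $t_0$ be its starting time. During an excursion, $|u_1|=(1-o(1))\ub$ and $|u_2|=o(\ub)$. Let $W_0=\int_{t_0}^\infty e^{-\lambda(s-t_0)}g_+\,ds$, which lies between two positive constants. While $t-t_0\le2Y/\lambda$, we have $e^{(\lambda'-\lambda)(t-t_0)}=1+o(1)$. Integrating \eqref{eq:radial} and then applying \eqref{eq:margin} at $t_0$ gives
\begin{align*}
0\le e^{-\lambda'(t-t_0)}|\zeta(t)|
&\le3b+(1+o(1))\sigma W_0-(1-o(1))\,\ub\int_{t_0}^te^{-\lambda(s-t_0)}a\,g\,ds\\
&\le-(\eta-o(1))\,\sigma W_0+C\ub\,e^{-\lambda(t-t_0)} .
\end{align*}
The second line forces $t-t_0\le Y/\lambda+C<2Y/\lambda$. Every excursion therefore has length at most $Y/\lambda+C$. The first line then gives $|\zeta(t)|\le C\sigma e^{\lambda(t-t_0)}\le C\ub$.

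Over an excursion of length $\ell$, we get $\int|\zeta|\le C\sigma(e^{\lambda\ell}-1)\le C\gamma\ell$, because $(e^{\lambda\ell}-1)/\ell$ is increasing. The excursions that meet an interval $\mathcal I$ of length at most $T$ have total length $O(T)$. Since $\ub\le T\gamma$, every such interval satisfies
\begin{equation}\label{eq:average}
\sup_{\mathcal I}|\zeta|+\int_{\mathcal I}|\zeta|\,dt\le CT\gamma .
\end{equation}

\emph{Effect of recoveries.} Since $\epsilon g_+\le g_-/4$, inequality \eqref{eq:radial} implies
\[
\tfrac23g_-\,a|u_1|\le\tfrac13g_-\,a|u_2|+C(|\zeta|+\sigma)-\frac{d|\zeta|}{dt}.
\]
Let $\omega\ge0$ be a Lipschitz function with $\omega\le\bar\omega$ and $|\dot\omega|\le\bar\omega$. Multiply by $3\omega/(2g_-)$, integrate the last term by parts, and use \eqref{eq:average}:
\begin{equation}\label{eq:weighted}
\int_{\mathcal I}\omega\,a|u_1|\le\frac12\int_{\mathcal I}\omega\,a|u_2|+C\bar\omega T\gamma .
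\end{equation}
Taking $\omega=1$ gives $\int_{\mathcal I}|f|\le C\kappa T\xi_*$. Next, \eqref{eq:zeta} gives $(I-\Pi)f=G^\dagger\dot\zeta+O(|\zeta|+r\ub)$. The matrix $MG^\dagger$ and its derivative are bounded, so another integration by parts yields
\begin{equation}\label{eq:normal}
\Bigl|\int_{\mathcal I}M(I-\Pi)f\,dt\Bigr|\le CT\gamma=o(\kappa T\xi_*).
\end{equation}

\emph{Neutral modes.} The scaled state obeys
\begin{equation}\label{eq:xi}
\dot\xi=\kappa N\xi+\bigl(\Gamma M+O(\kappa)\bigr)f+O(r^2).
\end{equation}
It therefore varies by $O(\kappa T\xi_*)=o(\xi_*)$ on $\mathcal I$. Take $\mathcal I=[jT,(j+1)T]$ and write
\[
\xi_j=\xi(jT),\qquad v=\Gamma^\top P\xi_j,\qquad h=\Pi M^\top v .
\]
On $\mathcal I$ we have $u_2=-\kappa Kh+o(\kappa\xi_*)$ and $h^\top u_1=0$. Bound the execution error by $\epsilon(|u_1|+|u_2|)$ and apply \eqref{eq:weighted} with $\omega=|h|$ and $\bar\omega=C\xi_*$. Together with Lemma~\ref{lem:neutral}, this gives
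\begin{equation}\label{eq:damping}
\int_{\mathcal I}h^\top f\le-\Bigl(1-\frac{3\epsilon}{2}\Bigr)\kappa K\int_{\mathcal I}a|h|^2+o(\kappa T\xi_*^2)
\le-\frac{\kappa T}{2}|v|^2+o(\kappa T\xi_*^2).
\end{equation}
By \eqref{eq:normal} and \eqref{eq:xi},
\[
\xi_{j+1}-\xi_j=\kappa TN\xi_j+\Gamma\int_{\mathcal I}M\Pi f+o(\kappa T\xi_*).
\]
For $V_j=\xi_j^\top P\xi_j$, Eqs.~\eqref{eq:riccati} and \eqref{eq:damping} now yield
\[
V_{j+1}-V_j=\kappa T\bigl(|v|^2-|\xi_j|^2\bigr)+2\int_{\mathcal I}h^\top f+o(\kappa T\xi_*^2)
\le-c\kappa TV_j+o(\kappa T\xi_*^2).
\]
Since $V_0=0$, we obtain $V_j=o(\xi_*^2)$ uniformly in $j$. The bound on the variation of $\xi$ covers intermediate times and any final partial window. Hence $|\xi|=o(\xi_*)$.

\emph{State constraint.} We have $|x_c|\le\kappa^{1-m}\xi_*=r/\sqrt Y$. The stable equation gives $|x_s|\le C(\ub+r^2)\le C\ub$, and $|x_u|\le|\zeta|+Cr^2\le C\ub$. Thus $|x|=o(r)$.
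\end{proof}

The converse compares two disturbances that no policy can distinguish in advance.

\begin{proposition}\label{prop:nec}
(Necessity) Let Assumption~\ref{as:orbit} hold and fix $\ell>0$. There are $C,R_0>0$, depending only on the orbit and $\ell$, with the following property. Let $R\le R_0$, $\lambda'=\lambda-CR$, $t_0\ge0$, and $t_1\ge t_0+\ell$. If a clairvoyant policy keeps $|x|\le R$ on $[0,t_1]$ for every error realization, then
\begin{multline}\label{eq:nec}
(1-CR)\,\sigma\int_{t_0}^{t_0+\ell}e^{-\lambda(s-t_0)}g_-\,ds\\
\le(1+CR)(1-\epsilon)\,\ub\int_{t_0}^{t_1}e^{-\lambda'(s-t_0)}a\,g_+\,ds+CR\,e^{-\lambda'(t_1-t_0)} .
\end{multline}
\end{proposition}

\begin{proof}
Let $v$ be a unit vector in the $\Lambda_1$ block, and put $p(s)=G(s)^\top e^{-\Lambda^\top(s-t_0)}v$. Then $g_-\le e^{\lambda(s-t_0)}|p|\le g_+$. Consider two realizations with $E=-\epsilon I$ and $\nu=0$, whose disturbances are $\pm\sigma p/|p|$ on $[t_0,t_0+\ell]$ and agree elsewhere. Their trajectories coincide until $t_0$.

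Let $\Delta$ be half their difference in Floquet coordinates. It obeys the linear part of \eqref{eq:floquet} with a perturbation $O(R|\Delta|)$. Its input is $a\tilde u$ with $|\tilde u|\le(1-\epsilon)\ub$, plus $\sigma p/|p|$ on $[t_0,t_0+\ell]$. Let $\Delta_1$ be its $\Lambda_1$ component, and let $\Delta_2$ collect all other components. Give $\Delta_2$ an inner-product norm in which its unperturbed growth rate is at most some $\lambda_2<\lambda$.

After $t_0+\ell$, we have
\begin{align*}
\tfrac{d}{dt}|\Delta_1|&\ge\lambda|\Delta_1|-C_0R(|\Delta_1|+|\Delta_2|)-(1-\epsilon)\ub\,a\,g_+,\\
\tfrac{d}{dt}|\Delta_2|&\le\lambda_2|\Delta_2|+C_0R(|\Delta_1|+|\Delta_2|)+C\ub\,a .
\end{align*}
Choose $k>0$ with $\lambda_2+2C_0/k<\lambda$. Take $R$ so small that $kR\le1$ and $\lambda_2+2C_0/k\le\lambda''$, where $\lambda''=\lambda-2C_0R$. Then $W=|\Delta_1|-kR|\Delta_2|$ satisfies
\begin{equation}\label{eq:cone}
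\dot W\ge\lambda''W-(1+CR)(1-\epsilon)\ub\,a\,g_+ .
\end{equation}

On $[t_0,t_0+\ell]$, Gr\"onwall's inequality gives $|\Delta|\le CQ$, where $Q=\sigma+\ub\int_{t_0}^{t_0+\ell}a$. Integrating the derivative of $v^\top e^{-\Lambda_1(s-t_0)}\Delta_1$ therefore gives
\[
e^{-\lambda''\ell}W(t_0+\ell)\ge\int_{t_0}^{t_0+\ell}e^{-\lambda(s-t_0)}\bigl(\sigma g_--(1-\epsilon)\ub\,a\,g_+\bigr)\,ds-CRQ .
\]
Integrate \eqref{eq:cone} up to $t_1$, use $W(t_1)\le CR$, and absorb $CRQ$ into the factors $1\pm CR$. This proves \eqref{eq:nec} with $\lambda''$, and hence with any $\lambda'\le\lambda''$.
\end{proof}

The two propositions meet in the following low-thrust regime:
\begin{equation}\label{eq:regime}
T\ge Y,\qquad \ub\le T^{-4m-1},\qquad \sigma_\nu\le\frac{\sigma}{Y^2},\qquad
R\ge T^{2m}\ub,\qquad R\log\frac R\sigma\le\frac1Y .
\end{equation}
For large $Y$, the choice $R=T^{2m}\ub$ satisfies the last condition automatically.

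\begin{theorem}\label{thm:sharp}
(Sharp survival criterion) Let Assumption~\ref{as:orbit} hold with $d=1$, and fix $\delta,\eta\in(0,1)$. There is $Y_0$ such that the following statements hold for every history $a$ whenever $Y\ge Y_0$ and \eqref{eq:regime} is satisfied.
\begin{enumerate}
\item[(i)] If $a$ has duty cycle $(T,\delta)$ and $X(t)\ge(1+\eta)\rho$ on $[0,t_f]$, where $t_f\le\infty$, then $\tau(\pi^\star,a)\ge t_f$.
\item[(ii)] If $X(t_0)\le(1-\eta)\rho$ at some time $t_0$, then every policy $\pi$, even a clairvoyant one, has $\tau(\pi,a)\le t_0+2\lambda^{-1}\log(R/\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $d=1$ we have $g_-=g_+=e^{\lambda t}|p|$ and $g=(1-\epsilon)g_+$. Thus \eqref{eq:margin} is exactly $X\ge(1+\eta)\rho$, and Proposition~\ref{prop:suff} proves (i).

For (ii), let $W_0=\int_{t_0}^\infty e^{-\lambda(s-t_0)}g_+\,ds$. Choose $\ell$, independently of $t_0$, so that $[t_0,t_0+\ell]$ carries at least the fraction $1-\eta/2$ of this integral. Put $t_1=t_0+2\lambda^{-1}\log(R/\sigma)$. By \eqref{eq:regime}, $t_1-t_0\to\infty$ and $R(t_1-t_0)=o(1)$. Survival until $t_1$ would give, by \eqref{eq:nec},
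\[
(1-o(1))(1-\eta/2)\,\sigma W_0\le(1+o(1))(1-\eta)\,\sigma W_0+C\sigma^2/R .
\]
This fails for large $Y$, because $\sigma/R\le e^{-Y}$ and $W_0\ge c$.
\end{proof}

\begin{theorem}\label{thm:general}
(Several unstable directions) Under Assumption~\ref{as:orbit} with any $d$, there is a constant $C_*$, depending only on the orbit, such that Theorem~\ref{thm:sharp} holds with its two conditions on $X$ replaced by
\[
Z(t)\ge C_*\,\sigma/\ub\quad\text{in (i)},\qquad Z(t_0)\le\sigma/(C_*\ub)\quad\text{in (ii)}.
\]
\end{theorem}

\begin{proof}
The functions $g$ and $g_\pm$ lie between positive constants. For large $C_*$, the first condition therefore implies \eqref{eq:margin} with $\eta=1/2$. For the second, \eqref{eq:nec} with $\ell=1$ and the same $t_1$ as above gives $c\sigma\le C\ub Z(t_0)+o(\sigma)$, which fails for large $C_*$.
\end{proof}

Theorem~\ref{thm:sharp} places no bound on the number of outages and no lower bound on the time between them. Within its regime, a perfect forecast of all outages saves only a vanishing fraction of the thrust needed for indefinite survival.

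\section{Lifetime Under Random Missed Thrust Events}\label{sec:life}

\subsection{Failure Modeling}

Let the history consist of successive operating periods and outages, of lengths $U_0,D_0,U_1,D_1,\dots$. We call $(U_i,D_i)$ a cycle.

\begin{assumption}\label{as:renewal}
These lengths are positive and independent, the $U_i$ are distributed as $U$, and the $D_i$ as $D$. We have $\EE U<\infty$ and $\log\PP(U\le t)/\log t\to\alpha\in(0,\infty)$ as $t\downarrow0$. For some $\beta_0>0$, the cumulative hazard $H(t)=-\log\PP(D\ge t)\in[0,\infty]$ is at least $t^{\beta_0}$ for all large $t$.
\end{assumption}

This includes all Weibull laws for $U$ and $D$, with $\alpha$ the shape of $U$. It also includes bounded outages. Define
\begin{equation}\label{eq:action}
S(\theta)=\inf\Bigl\{\sum_{i\ge0}\bigl[H(t_i)+\alpha\lambda\,i\,t_i\bigr]:\ t_i\ge0,\ \sum_{i\ge0}t_i=\theta\Bigr\},
\end{equation}
where only finitely many $t_i$ are nonzero. The problem divides a total coast time $\theta$ among successive outages. The first term is the cost, in log-probability, of their lengths. The second is the cost of making the operating periods between them too short for recovery.

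The function $S$ is nondecreasing, as one sees by scaling the $t_i$ down. For large $\theta$,
\begin{equation}\label{eq:Sbounds}
\min\{H(\theta/2),\ \alpha\lambda\theta/2\}\le S(\theta)\le C\theta^2 .
\end{equation}
The lower bound follows by considering whether $t_0\ge\theta/2$. The upper bound follows by using outages of a small fixed length. In particular, $\log\theta=o(S(\theta))$.

\subsection{Optimal Lifetime}

\begin{lemma}\label{lem:small}
(Small values of the discounted duty cycle) Under Assumption~\ref{as:renewal}, let $Z_0$ be the value of $Z$ at the start of an outage. For each $\eta\in(0,1)$ and all large $\theta$,
\[
e^{-(1+\eta)S((1+\eta)\theta)}\le\PP(Z_0\le e^{-\lambda\theta})\le e^{-(1-\eta)S((1-\eta)\theta)} .
\]
The lower bound holds for a subevent that depends on at most $\theta^2$ consecutive cycles.
\end{lemma}

\begin{proof}
Measure time from the start of the outage $D_0$.

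\emph{Lower bound.} Write $S=S((1+\eta)\theta)$, and choose an allocation $(t_i)$ of cost at most $S+1$. Put $k=\lceil(S+1)/\sqrt\theta\rceil$, so that $k=o(S)$ and $k=O(\theta^{3/2})$. Since $\alpha\lambda\sum it_i\le S+1$, we have $\sum_{i>k}t_i\le C\sqrt\theta$. With $r_i=t_i+\dots+t_k$, consider the event
\[
D_i\ge t_i\quad(0\le i\le k),\qquad U_i\le e^{-\lambda r_i}\quad(1\le i\le k).
\]
On this event, the period $U_i$ starts no earlier than $r_0-r_i$, so it contributes at most $\lambda e^{-\lambda r_0}$ to $Z_0$. Everything after $D_k$ contributes at most $e^{-\lambda r_0}$. As $r_0\ge(1+\eta)\theta-C\sqrt\theta$, we get $Z_0\le(\lambda k+1)e^{-\lambda r_0}\le e^{-\lambda\theta}$.

For $t\le1$ we have $\PP(U\le t)\ge ct^{(1+\eta/2)\alpha}$. Also $\sum_{i=1}^kr_i=\sum_{i=1}^kit_i$. The event therefore has probability at least $c^ke^{-(1+\eta/2)(S+1)}\ge e^{-(1+\eta)S}$.

\emph{Upper bound.} Now write $S=S((1-\eta)\theta)$ and $k=\lceil\gamma S\rceil$, with a small constant $\gamma>0$ chosen below. If $Z_0\le e^{-\lambda\theta}$, then
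\begin{equation}\label{eq:uptime}
\int_0^ta\,ds\le\lambda^{-1}e^{-\lambda(\theta-t)},\qquad 0\le t\le\theta .
\end{equation}
If more than $k$ outages begin in $[0,\theta]$, this forces $U_1+\dots+U_k\le1/\lambda$. That has probability at most $e^{y/\lambda}(\EE e^{-yU})^k$ for every $y>0$. Fixing $y$ with $\EE e^{-yU}\le e^{-2/\gamma}$ makes this at most $e^{-S}$ for large $\theta$.

Otherwise, for $0\le i<k$, let $t_i$ be the length of the part of outage $i$ inside $[0,\theta]$, rounded down to a multiple of $\eta\theta/(2k)$. Then
\[
(1-\eta)\theta\le\theta-1/\lambda-\eta\theta/2\le\sum t_i\le\theta,
\]
and there are at most $2^{3k/\eta}$ possible vectors $(t_i)$. Put $r_i=\sum_{j\ge i}t_j$. If $i\ge1$ and $r_i>0$, the period $U_i$ ends by time $\theta-r_i$, so \eqref{eq:uptime} gives $U_i\le\lambda^{-1}e^{-\lambda r_i}$. We also have $D_i\ge t_i$. By independence and the bound $\PP(U\le t)\le Ct^{(1-\eta/2)\alpha}$, each vector contributes probability at most
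\[
C^k\exp\Bigl(-\sum H(t_i)-(1-\eta/2)\alpha\lambda\sum it_i\Bigr)\le C^ke^{-(1-\eta/2)S}.
\]
The constant $C$ does not depend on $\gamma$. Choosing $\gamma$ small and summing completes the proof.
\end{proof}

\begin{lemma}\label{lem:duty}
(Long windows) Under Assumption~\ref{as:renewal}, there are $\delta,c>0$ such that the following holds for large $T$ and every $\mathcal N\ge1$. The first $\mathcal N$ cycles have duty cycle $(T,\delta)$ with probability at least $1-\mathcal Ne^{-T^c}$.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\EE\min\{U,1\}>2\gamma\,\EE D$. Put $b=T^{1/8}$ and group the cycles into blocks of $k=\lceil b^4\rceil$. Call a block good if all its $D_i\le b$ and $\sum U_i\ge\gamma\sum D_i$. Hoeffding's inequality, applied to $\min\{U_i,1\}-\gamma\min\{D_i,b\}$, bounds the probability of a bad block by $ke^{-b^{\beta_0}}+e^{-cb^2}$.

Suppose that all blocks meeting the first $\mathcal N$ cycles are good. A window $\mathcal I$ of length $T$ consists of whole blocks and at most two partial ones. Its outage time is therefore at most $\gamma^{-1}\int_{\mathcal I}a+2kb$. Since $kb=o(T)$, we may take $\delta=\gamma/(2+2\gamma)$.
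\end{proof}

In the next theorem, the thrust and the tube radius stay fixed as the disturbance tends to zero.

\begin{theorem}\label{thm:life}
(Lifetime law) Let Assumptions~\ref{as:orbit} and~\ref{as:renewal} hold. Fix $\ub>0$, let $\sigma_\nu\le\sigma$, and put $\theta=\lambda^{-1}\log(1/\sigma)$. For each $\eta\in(0,1)$ there is $R_0>0$ such that, for each $R\in(0,R_0]$ and all sufficiently small $\sigma$,
\begin{equation}\label{eq:life}
(1-\eta)\,S\bigl((1-\eta)\theta\bigr)\le\log L\le(1+\eta)\,S\bigl((1+\eta)\theta\bigr).
\end{equation}
A policy of the form \eqref{eq:law} achieves the lower bound. The upper bound also holds for clairvoyant policies.
\end{theorem}

\begin{proof}
Put $\eta'=\eta/3$.

\emph{Lower bound.} Let $T=e^{\sqrt\theta}$ and take $\delta$ from Lemma~\ref{lem:duty}. Design $\pi^\star$ for the smaller thrust $\ub'=T^{-4m-1}$ and the larger disturbance $\sigma'=\theta^3\sigma$. Then $\log(\ub'/\sigma')=\lambda\theta-O(\sqrt\theta)$. For small $\sigma$, the parameter conditions of Proposition~\ref{prop:suff} hold and $T^{2m}\ub'<R$. Moreover, \eqref{eq:margin} holds wherever $Z>e^{-\lambda(1-\eta')\theta}$.

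Since $\dot Z=\lambda(Z-a)$ and $0\le Z\le1$, the function $Z$ is nonincreasing in operating periods and nondecreasing in outages. It is thus enough to check $Z$ at the starts of outages. Let
\[
\mathcal N=\Bigl\lfloor\tfrac18\exp\bigl((1-\eta')S((1-\eta')^2\theta)\bigr)\Bigr\rfloor\le e^{C\theta^2}.
\]
By Lemma~\ref{lem:small}, the check fails at one of the first $\mathcal N$ outages with probability at most $1/8$. By Lemma~\ref{lem:duty}, the duty cycle fails with probability $o(1)$. By the law of large numbers, the last of these outages starts after time $c\mathcal N$ with probability $1-o(1)$. Hence $L\ge c\mathcal N/2$.

\emph{Upper bound.} Apply Proposition~\ref{prop:nec} with $\ell=1$ and $t_1=t_0+2\theta$. Survival until $t_1$ requires
\[
c\sigma\le Ce^{CR\theta}\bigl(Z(t_0)+\sigma^2\bigr).
\]
Choose $R_0$ with $CR_0<\lambda\eta'$. For small $\sigma$, the inequality then fails whenever $Z(t_0)\le e^{-\lambda(1+\eta')\theta}$.

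Split the cycles into groups of $\lceil4\theta^2\rceil$. By Lemma~\ref{lem:small}, each group independently contains an event that forces such a value of $Z$ at its first outage. This event has probability $p_*\ge\exp(-(1+\eta')S((1+\eta')^2\theta))$. Wald's identity gives $L\le C\theta^2/p_*+2\theta$, and $\log\theta=o(S(\theta))$ completes the proof.
\end{proof}

\begin{remark}
The upper bound does not require an adversarial disturbance. On each unit interval, use one of the two disturbances from the proof of Proposition~\ref{prop:nec}, chosen by an independent fair coin. Round each critical time $t_0$ up to an integer, which increases $Z$ by at most a factor $e^\lambda$. Given the history and all other coins, at least one value of that interval's coin causes exit within time $2\theta$. Each critical chain lasts at least $\theta$, so every third one gives a disjoint trial with conditional exit probability at least $1/2$. The mean exit time thus obeys the same upper bound.
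\end{remark}

\subsection{Sensitivity to the Outage Statistics}

\begin{corollary}\label{cor:weibull}
In the setting of Theorem~\ref{thm:life}, suppose that $D$ has one of the laws in Table~\ref{tab:laws}, and let $S_0$ be the corresponding entry. Then
\[
\lim_{R\to0}\ \limsup_{\sigma\to0}\ \Bigl|\frac{\log L}{S_0(\theta)}-1\Bigr|=0 .
\]
\end{corollary}

\begin{table}[ht]
\caption{Optimal log-lifetime. The Weibull laws have $H(t)=(t/t_R)^\beta$. The last column counts the outages in an asymptotically optimal allocation for \eqref{eq:action}.}
\label{tab:laws}
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{lcc}
\hline
Recovery time $D$ & $S_0(\theta)$ & Outages\\\hline
Weibull, $\beta\le1$ & $(\theta/t_R)^\beta$ & $1$\\
Weibull, $\beta>1$ &
$\dfrac{\beta^2}{(2\beta-1)t_R}\Bigl(\dfrac{\alpha\lambda}{\beta-1}\Bigr)^{1-1/\beta}\theta^{2-1/\beta}$ &
of order $\theta^{1-1/\beta}$\\
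Bounded, $\operatorname{ess\,sup}D=\bar D$ & $\dfrac{\alpha\lambda}{2\bar D}\,\theta^2$ & $\sim\theta/\bar D$\\\hline
\end{tabular}
\end{table}

\begin{proof}
Each $S_0$ is a constant times a power of $\theta$, so it suffices to show $S\sim S_0$. For $\beta\le1$, the function $H$ is subadditive, and $t_0=\theta$ is optimal.

For $\beta>1$, take a multiplier $y_0>0$ and put
\[
y_i=(y_0-\alpha\lambda i)_+,\qquad t_i=(y_it_R^\beta/\beta)^{1/(\beta-1)} .
\]
Each $t_i$ minimizes $H(t)+(\alpha\lambda i-y_0)t$ over $t\ge0$. The allocation is therefore optimal for its total $\theta=\sum t_i$, which increases continuously from $0$ to $\infty$ with $y_0$. Since $H(t_i)=y_it_i/\beta$, comparison of sums with integrals gives, as $y_0\to\infty$,
\[
\theta\sim\frac{\beta-1}{\alpha\lambda}\Bigl(\frac{y_0t_R}{\beta}\Bigr)^{\beta/(\beta-1)},\qquad
S(\theta)=\sum_i\Bigl(y_0-\frac{\beta-1}{\beta}y_i\Bigr)t_i\sim\frac{\beta}{2\beta-1}\,y_0\theta .
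\]
Eliminating $y_0$ gives the second row. The number of outages is $\lceil y_0/(\alpha\lambda)\rceil$.

For bounded $D$, finite cost requires $t_i\le\bar D$, and hence $\sum it_i\ge(1-o(1))\theta^2/(2\bar D)$. Conversely, outages of any fixed length $D'<\bar D$ have total cost $\alpha\lambda\theta^2/(2D')+O(\theta)$. Letting $D'\uparrow\bar D$ gives the third row.
\end{proof}

The exponential law used in~\cite{source} lies exactly at the transition. For $\beta\le1$, a single outage determines $\log L$ to leading order, and the law of $U$ does not appear. For $\beta>1$, any allocation with at most $k$ outages costs at least $k^{1-\beta}H(\theta)$, which is of larger order than $S(\theta)$. An estimate based on chains of bounded length then overstates $\log L$ by an unbounded factor. For bounded outages, a single-outage margin predicts no risk at all once $\sigma$ is small, although the lifetime is finite.

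\subsection{Markov Outages}

For the continuous-time form of the two-mode model in~\cite{source}, Theorem~\ref{thm:sharp} also controls the prefactor.

\begin{corollary}\label{cor:markov}
Let Assumption~\ref{as:orbit} hold with $d=1$, and let $a$ be a stationary Markov chain with failure rate $\lambda_F>0$ and recovery rate $\lambda_R>0$. Assume \eqref{eq:regime} with $T=e^{\sqrt Y}$ and $R=T^{2m}\ub$. Put
\[
k_R=\frac{\lambda_R}{\lambda},\qquad k_F=\frac{\lambda_F}{\lambda},\qquad
\omega_0=\frac{\max g_+}{\min g_+},\qquad
L_0=\frac{\mathrm B(k_R,k_F)}{\lambda}\Bigl(\frac{(1-\epsilon)\ub}{\sigma}\Bigr)^{k_R},
\]
where $\mathrm B$ is the beta function. Then, as $Y\to\infty$,
\[
(1-o(1))\,\omega_0^{-k_R}\le L/L_0\le(1+o(1))\,\omega_0^{k_R}.
\]
At a collinear libration point, $\omega_0=1$ and $L\sim L_0$.
\end{corollary}

\begin{proof}
Let $\tau_y$ be the first time that $Z\le y$. We compute its mean by a standard argument for telegraph noise~\cite{bena}. In reversed time, $a$ is the same Markov chain and $\dot Z=\lambda(a-Z)$. By stationarity, reversal does not change the law of $\tau_y$.

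Let $\phi$ be the $\mathrm{Beta}(k_R,k_F)$ density. The stationary densities of $Z$ in the modes $a=1$ and $a=0$ are $s\phi(s)$ and $(1-s)\phi(s)$. Indeed, their flux $j(s)=\lambda s(1-s)\phi(s)$ satisfies the balance equation $j'=\lambda_R(1-s)\phi-\lambda_Fs\phi$. An excursion above level $s$ thus has mean length $\PP(Z>s)/j(s)$.

In mode $0$, the reversed process descends at speed $\lambda s$ and is interrupted at rate $\lambda_R$ by these excursions. Its mean descent time from $z$ to $y$ is therefore
\[
\int_y^z\Bigl(1+\lambda_R\frac{\PP(Z>s)}{j(s)}\Bigr)\frac{ds}{\lambda s}.
\]
The integrand is bounded near $1$. A start in mode $1$ adds at most $\int_0^1\PP(Z>s)/(\lambda(1-s))\,ds<\infty$ to the overall mean. Averaging over $z$ gives
\begin{equation}\label{eq:mfpt}
\EE\tau_y\sim\lambda^{-1}\mathrm B(k_R,k_F)\,y^{-k_R},\qquad y\to0 .
\end{equation}

Let $\tau_D$ be the supremum of the times up to which the duty cycle of Lemma~\ref{lem:duty} holds. Since $Z/\omega_0\le X\le\omega_0Z$, Theorem~\ref{thm:sharp} gives
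\[
\tau(\pi^\star,a)\ge\min\{\tau_{(1+\eta)\omega_0\rho},\ \tau_D\},\qquad
\tau(\pi,a)\le\tau_{(1-\eta)\rho/\omega_0}+O(Y)\quad\text{for all }\pi .
\]
It remains to show that $\tau_D$ changes the mean of the first bound by $o(1)$. An outage of length $CY$ forces $Z$ below these levels, and the chain is in such an outage one time unit later with conditional probability at least $e^{-C'Y}$. The passage times therefore have exponential tails on the scale $e^{O(Y)}$, and truncating them at $\bar t=e^{Y^2}$ changes their means by $o(1)$. Lemma~\ref{lem:duty} also covers a history that starts in an outage, by shifting time. With a Poisson bound on the number of cycles, it gives $\bar t\,\PP(\tau_D<\bar t)=o(1)$. Now apply \eqref{eq:mfpt} and let $\eta\downarrow0$.
\end{proof}

The recovery rate sets the exponent of $L_0$, while the failure rate enters only the prefactor. In this regime, the asymmetry seen in the simulations of~\cite{source} is therefore a property of the optimal lifetime itself.

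\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{as:orbit}, in the low-thrust regime \eqref{eq:regime} and with a positive long-window duty cycle, survival of repeated missed thrust events is decided by a weighted duty cycle. For one unstable direction the threshold is asymptotically sharp, and a memoryless feedback law matches a controller that knows all future outages. For renewal outages, the optimal lifetime in a thin tube follows from the allocation problem \eqref{eq:action}. That problem shows that chains of many outages set the risk when recovery times are bounded or Weibull with shape above one.

These results are asymptotic. We have not estimated how large $Y$ must be for a particular mission, and we report no simulations. The controller requires the center-stable manifold and must respond as soon as thrust returns. Impulsive maneuvers, finite propellant, large insertion errors, and primer vectors with zeros are not covered.

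\begin{thebibliography}{99}
\small

\bibitem{wiesel} Wiesel, W., and Shelton, W., ``Modal Control of an Unstable Periodic Orbit,'' \emph{Journal of the Astronautical Sciences}, Vol.~31, No.~1, 1983.

\bibitem{simo} Sim\'o, C., G\'omez, G., Llibre, J., Mart\'inez, R., and Rodr\'iguez, J., ``On the Optimal Station Keeping Control of Halo Orbits,'' \emph{Acta Astronautica}, Vol.~15, 1987, pp.~391--397.

\bibitem{farres} Farr\'es, A., Gao, C., Masdemont, J.~J., G\'omez, G., Folta, D.~C., and Webster, C., ``Geometrical Analysis of Station-Keeping Strategies About Libration Point Orbits,'' \emph{Journal of Guidance, Control, and Dynamics}, 2022, doi:10.2514/1.G006014.

\bibitem{laipert} Laipert, F.~E., and Longuski, J.~M., ``Automated Missed-Thrust Propellant Margin Analysis for Low-Thrust Trajectories,'' \emph{Journal of Spacecraft and Rockets}, Vol.~52, No.~4, 2015, pp.~1135--1143.

\bibitem{rubinsztejn} Rubinsztejn, A., Sandel, C.~G., Sood, R., and Laipert, F.~E., ``Designing Trajectories Resilient to Missed Thrust Events Using Expected Thrust Fraction,'' \emph{Aerospace Science and Technology}, Vol.~115, 2021, 106780.

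\bibitem{natherson} Natherson, R.~A., and Scheeres, D.~J., ``Reachability-Based Missed Thrust Analysis,'' \emph{Acta Astronautica}, Vol.~247, 2026, pp.~565--578.

\bibitem{venigalla} Venigalla, C., Englander, J.~A., and Scheeres, D.~J., ``Multi-Objective Low-Thrust Trajectory Optimization with Robustness to Missed Thrust Events,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~45, No.~7, 2022, pp.~1255--1268.

\bibitem{sinha} Sinha, A., and Beeson, R., ``Initial Guess Generation for Low-Thrust Trajectory Design with Robustness to Missed-Thrust Events,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~48, No.~12, 2025, pp.~2831--2848.

\bibitem{scenario} ``Scenario-Based Stochastic Optimal Control of Low-Thrust Trajectories Against Multiple Missed-Thrust Events,'' arXiv:2612.39842, 2026.

\bibitem{vega} Vega, F., Manchester, Z., Lo, M., and Restrepo, R., ``Contingency-Aware Station-Keeping Control of Halo Orbits,'' arXiv:2405.20458, 2024.

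\bibitem{source} Shrivastava, S., and Oguri, K., ``Robust Halo Orbit Stationkeeping Under Missed Thrust Events and Maneuver Execution Errors,'' arXiv:2610.12906, 2026.

\bibitem{imken} Imken, T., Randolph, T., DiNicola, M., and Nicholas, A., ``Modeling Spacecraft Safe Mode Events,'' \emph{IEEE Aerospace Conference}, 2018.

\bibitem{hulin} Hu, T., and Lin, Z., \emph{Control Systems with Actuator Saturation: Analysis and Design}, Birkh\"auser, 2001.

\bibitem{lawden} Lawden, D.~F., \emph{Optimal Trajectories for Space Navigation}, Butterworths, 1963.

\bibitem{depersis} De~Persis, C., and Tesi, P., ``Input-to-State Stabilizing Control Under Denial-of-Service,'' \emph{IEEE Transactions on Automatic Control}, Vol.~60, No.~11, 2015, pp.~2930--2944.

\bibitem{chitour} Chitour, Y., and Sigalotti, M., ``On the Stabilization of Persistently Excited Linear Systems,'' \emph{SIAM Journal on Control and Optimization}, Vol.~48, No.~6, 2010; arXiv:0810.2122.

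\bibitem{srikant} Sukumar, S., and Akella, M.~R., ``Stabilizing Controllers for Multi-Input, Singular Control Gain Systems,'' arXiv:1410.4408, 2014.

\bibitem{sahai} Sahai, A., and Mitter, S., ``The Necessity and Sufficiency of Anytime Capacity for Stabilization of a Linear System over a Noisy Communication Link, Part~I: Scalar Systems,'' \emph{IEEE Transactions on Information Theory}, Vol.~52, No.~8, 2006, pp.~3369--3395.

\bibitem{goldie} Goldie, C.~M., and Gr\"ubel, R., ``Perpetuities with Thin Tails,'' \emph{Advances in Applied Probability}, Vol.~28, 1996, pp.~463--480.

\bibitem{burdzy} Burdzy, K., Ko{\l}odziejek, B., and Tadi\'c, T., ``Inverse Exponential Decay: Stochastic Fixed Point Equation and ARMA Models,'' \emph{Bernoulli}, Vol.~25, No.~4B, 2019.

\bibitem{kelley} Kelley, A., ``The Stable, Center-Stable, Center, Center-Unstable, Unstable Manifolds,'' \emph{Journal of Differential Equations}, Vol.~3, 1967, pp.~546--570.

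\bibitem{arnold} Arnold, V.~I., ``The Sturm Theorems and Symplectic Geometry,'' \emph{Functional Analysis and Its Applications}, Vol.~19, 1985, pp.~251--259.

\bibitem{bena} Bena, I., ``Dichotomous Markov Noise: Exact Results for Out-of-Equilibrium Systems,'' \emph{International Journal of Modern Physics B}, Vol.~20, 2006, pp.~2825--2888.

\end{thebibliography}
\end{document}
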